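# How Balanced Can a Correct Bi-Partitioning Be? The Exact Exponent for Clustered Federated Learning with Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Federated Learning (CFL) divides a client population by repeated bi-partitioning. A bi-partitioning is correct if it separates no two clients with the same data distribution. We ask how balanced a correct bi-partitioning can be when it must be inferred from noisy gradients. We answer this in the Gaussian model that was used to illustrate CFL, with $k\to\infty$ clusters of $n$ clients each, dimension $d\gg\log k$, and normalized signal strength $s$. No correct split can be found if $s^2<(\sqrt n-1)^2$. An even split can be found if $s^2>\frac12(n+\sqrt{n(n-1)})$. In between, the smaller side of the best attainable split contains $k^{\beta(s)+o(1)}$ clusters, for an explicit function $\beta$. The converse holds for all rules, whatever their running time. The known thresholds for recovering almost all clusters and all clusters are $s^2=n-1$ and $s^2=n$. Correct splitting therefore begins well before the first of these, and balanced splitting begins strictly between the two.

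## I. Introduction

In Federated Learning, $m$ clients train a common model by sending updates to a server. When the clients hold data from $k$ different distributions, one model may not suit them all. Sattler, Müller and Samek [1] proposed to train until a stationary point is reached, cut the population in two according to the cosine similarities of the gradients, and repeat on both parts. Their method, Clustered Federated Learning, rests on the premise that one correct cut is easier to find than the whole clustering.

Their Separation Theorem treats worst-case noise that is smaller than the true gradient. They also simulate Gaussian gradients with three clients per cluster, and observe correct cuts at much higher noise levels [1, Fig. 3]. We study the model behind this simulation.

**Assumption 1 ("Gaussian gradients").** *Fix $n\ge2$ and let $m=nk$. The clustering $\mathcal C$ is a uniformly random partition of $[m]=\{1,\dots,m\}$ into $k$ sets of size $n$. A client $i$ in cluster $c$ reports*
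$$g_i=\frac{v_c+\gamma X_i}{\sqrt{1+\gamma^2}},$$
*where all $v_c$ and $X_i$ are independent $\mathcal N(0,I_d)$ vectors. Put $\rho=1/(1+\gamma^2)$ and $N=\binom n2$. As $k\to\infty$,*
$$\frac d{\log k}\to\infty,\qquad \frac{Nd\rho^2}{2\log k}\to s^2\in(0,\infty).$$
*The server knows $n$, $k$ and $\gamma$.*

The relative noise $\gamma$ is thus of order $(d/\log k)^{1/4}$, far outside the range of the Separation Theorem.

Correctness says nothing about the progress that a cut makes. Removing one cluster is correct, and so is halving the set of clusters. The first leaves almost all clients sharing a model, while the second halves the number of distributions that each model must fit. This leads to our question: *how many clusters can the server put on each side without tearing any cluster apart?*

Section II states the answer, and Section III gives rules that attain it. Section IV discusses related work and Section V concludes. The proofs are in the Supplement.

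## II. The Balance of a Correct Bi-Partitioning

**Definition 1.** A bi-partitioning $c_1\,\dot\cup\,c_2=[m]$ with nonempty sides is *correct* if each side is a union of clusters. Its *size* is $\min(|c_1|,|c_2|)/n$. A *rule* is any, possibly randomized, function of $g_1,\dots,g_m$.

We write "w.h.p." for "with probability tending to one".

A heuristic calculation suggests the answer. For a pair $e=\{i,j\}$ let
$$W_e=\frac{\langle g_i,g_j\rangle}{\sqrt{2d\log k}},$$
and give an $n$-set $B$ the score $N^{-1/2}\sum_{e\subset B}W_e$. A cluster has score near $\lambda$ with probability about $k^{-(\lambda-s)^2}$. For $n$ unrelated clients this probability is about $k^{-\lambda^2}$.

Consider the $k^r$ weakest clusters. Their scores are about $s-\sqrt{1-r}$. Each of their members has about $k^{(n-1)r}$ choices of companions within this pool, and the best choice scores $\sqrt{(n-1)r}$. The pool should be unresolvable when the second number exceeds the first. Accordingly, put $r(s)=1$ for $s^2\le n-1$. For $n-1<s^2<n$, let $r(s)$ be the solution of
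$$\sqrt{1-r}+\sqrt{(n-1)r}=s,\qquad \tfrac{n-1}n<r<1. \tag{1}$$
It is unique because the left side decreases from $\sqrt n$ to $\sqrt{n-1}$ on this interval.

The pool contains false $n$-sets with scores up to $\sqrt{nr(s)}$. Only clusters that score higher should be trustworthy, and there are about $k^{\beta(s)}$ of them, where
$$\beta(s)=1-\Big(\sqrt{n\,r(s)}-s\Big)^2. \tag{2}$$
This function increases continuously from $0$ to $1$ between
$$s_0=\sqrt n-1\qquad\text{and}\qquad s_1=\sqrt{\tfrac12\Big(n+\sqrt{n(n-1)}\Big)}.$$
For the right endpoint, substitution in (1) shows that $r(s_1)=s_1^2/n$.

The calculation does not explain why a rule could not find a large union of clusters without identifying its constituents. Our main result shows that this gives no advantage in the exponent.

**Theorem 1 (Balance Theorem).** *Under Assumption 1 the following hold.*

*(a) If $s<s_0$, every rule returns a correct bi-partitioning with probability tending to zero.*

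*(b) Let $s_0<s\le s_1$ and $\varepsilon>0$. Some rule returns w.h.p. a correct bi-partitioning of size at least $k^{\beta(s)-\varepsilon}$. For every rule, the probability of returning a correct bi-partitioning of size at least $k^{\beta(s)+\varepsilon}$ tends to zero.*

*(c) If $s>s_1$, some rule lists w.h.p. $(1-o(1))k$ clusters and no false set. In particular, it yields a correct bi-partitioning of size $\lfloor k/2\rfloor$.*

The table places the two thresholds, as values of $s^2$, beside the known thresholds of the corresponding matching problem [4].

| Task | Threshold | $n=2$ | $n=3$ |
|---|---|---|---|
| One correct split (Theorem 1) | $(\sqrt n-1)^2$ | 0.172 | 0.536 |
| Almost all clusters, errors allowed [4] | $n-1$ | 1 | 2 |
| A balanced correct split (Theorem 1) | $\frac12(n+\sqrt{n(n-1)})$ | 1.707 | 2.725 |
| All clusters [4] | $n$ | 2 | 3 |

**Remark 1.** At a stationary point the gradients sum to zero. Imposing this does not change Theorem 1. All rows of the covariance matrix have the same sum, whatever $\mathcal C$ is. Hence the mean $\bar g$ is independent of $(\mathcal C,(g_i-\bar g)_i)$. Conditioning on $\bar g=0$ amounts to centering, and the server can undo the centering in law by adding an independent copy of $\bar g$.

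The theorem also determines how long a sequence of correct cuts can last.

**Corollary 1.** *Let $s_0<s\le s_1$ and $\varepsilon>0$. Some rule w.h.p. makes $k^{\beta(s)-\varepsilon}$ successive bi-partitionings, all correct. Every rule that makes $k^{\beta(s)+\varepsilon}$ of them w.h.p. makes a mistake.*

*Proof.* The rule that we use for Theorem 1(b) lists individual clusters, which can be split off one at a time. Conversely, $M$ correct cuts produce $M+1$ nonempty unions of clusters. Merging half of them gives a correct bi-partitioning of size at least $\lfloor M/2\rfloor$. Apply Theorem 1(b) with $\varepsilon/2$. ∎

**Remark 2.** The converses concern the information in $g_1,\dots,g_m$. For the quadratic risks $\frac12\|\theta+g_i\|^2$, every later gradient is a function of these vectors, so Corollary 1 covers retraining between the cuts. For other risks, retraining may supply new information.

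## III. Optimal Splitting Rules

Both rules below produce a list of $n$-sets. The side $c_1$ is the union of the desired number of listed sets.

**Algorithm 1 (Cosine cliques).** *Input:* a small $\eta>0$.

1. Join two clients if the cosine similarity of their gradients is at least $2(1+\eta)\sqrt{\log k/((n-1)d)}$.
2. List the $n$-cliques of this graph.

**Proposition 1.** *Let $s_0<s\le\sqrt{n-1}$ and $\varepsilon>0$. For small enough $\eta$, Algorithm 1 w.h.p. lists only clusters, and at least $k^{\beta(s)-\varepsilon}$ of them.*

In this range, cosine similarities therefore attain the optimal exponent, in polynomial time and without knowledge of $\gamma$. For the full range we use the posterior.

**Algorithm 2 (Posterior ranking).** *Input:* a list length $M$.

1. For each $n$-set $S$, compute $\operatorname{err}(S)=\mathbb P(S\notin\mathcal C\mid g_1,\dots,g_m)$.
2. List the $M$ sets with the smallest values.

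We do not claim that Algorithm 2 is efficient. Both rules depend only on inner products, so they are unaffected by the orthogonal masking of updates proposed in [1].

## IV. Related Work

The closest results concern the alignment of Gaussian databases. There, each cluster has one member in each of $n$ known views, and shuffling the views together gives Assumption 1. For two views, Dai, Cullina and Kiyavash found the exact recovery threshold [2] and studied the number of errors below it [3]. Wang and Hu [4] treat every fixed $n$. In our units, they show that no positive fraction can be matched if $s^2<n-1$, that almost everything can be matched if $s^2>n-1$, and that exact recovery has threshold $s^2=n$. Even, Giraud and Verzelen [5] determine the partial and exact recovery thresholds of isotropic Gaussian mixtures up to constants.

These results count the errors of a complete estimate. A correct cut tolerates no error, but the server may choose where to cut. Tamir [6] considers the related task of returning an error-free part of an alignment of two databases. He gives algorithms and bounds on their error probabilities. We know of no earlier determination of the optimal size of such an output. By shuffling, Theorem 1(c) applies to two databases. It lists almost all matches without error once the mutual information of a matched pair exceeds $(1+1/\sqrt2+\varepsilon)\log k$, whereas exact alignment needs $2\log k$.

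Several ingredients come from elsewhere.

- The value $s_0$ is what the boundary for the largest observation in a sparse normal mixture [7] would predict if all scores were independent.
- Marking a subpopulation with a tilted law is used in [4]. Charging the lower tail of the true scores only once in a union bound is used in [3], [4].
- Ratios of counts of hypergraph matchings are central in [8], and averaging free energy increments is the cavity argument of [9].
- Extending a lower bound on a partition function from a set of small overlap by Gaussian concentration is a method of Talagrand [10].

The main additional difficulty is that a rule chooses among exponentially many correct cuts after seeing the data. Lemmas 5 and 6 handle all of these cuts at once.

## V. Conclusion

In the Gaussian model, the premise of CFL holds in a quantitative form. One correct cut is strictly easier to find than the clustering. With three clients per cluster, it needs less than a fifth of the value of $s^2$ required for exact recovery. Below $s_1$, however, every attainable cut is lopsided, and (2) gives the exponent of its smaller side. The result is asymptotic and assumes isotropic gradients and a fixed, known cluster size. Unequal cluster sizes and efficient optimal rules for $s^2>n-1$ are not treated here.

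## VI. Supplement: Proving the Balance Theorem

The proof has four parts.

- Lemma 1 supplies the Gaussian estimates.
- Lemmas 2 and 3 show that strong clusters have small posterior error.
- Lemmas 4 and 5 show that any large part of a pool of weak clusters can absorb the members of another cluster.
- Lemma 6 turns absorption into a bound for an arbitrary cut.

Constants may depend on $n$, $s$ and the other fixed parameters, but not on $k$.

### A. Gaussian Estimates

Let $Q$ be the law of independent $\mathcal N(0,I_d)$ vectors. For a partition $\sigma$ into blocks of size at most $n$, let $E(\sigma)$ be the set of pairs inside blocks and $A_\sigma$ its adjacency matrix. For fixed $\lambda>0$, let $P^\lambda_\sigma$ be the centered Gaussian law with covariance $(I+\frac{\rho\lambda}sA_\sigma)\otimes I_d$, and put $L^\lambda_\sigma=dP^\lambda_\sigma/dQ$. We omit $\lambda$ when $\lambda=s$. For a single block $B$ of size $n$ we write $P^\lambda$ and $L^\lambda(B)$. Explicitly,
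$$\log L_\sigma^\lambda=\tfrac12\sum_{i,j}H_{ij}\langle g_i,g_j\rangle+\tfrac d2\log\det(I-H), \tag{3}$$
where $H=I-(I+\frac{\rho\lambda}sA_\sigma)^{-1}=\frac{\rho\lambda}sA_\sigma+O(\rho^2)$ in operator norm. The matrix $H$ is block diagonal. Note that $\rho=(s/\sqrt N+o(1))\sqrt{2\log k/d}\to0$.

Let $Z(V)$ be the sum of $\prod_{B\in\pi}L(B)$ over the partitions $\pi$ of $V$ into $n$-sets, with $Z(\emptyset)=1$. The posterior probability of a clustering $\pi$ is $\prod_{B\in\pi}L(B)/Z([m])$.

**Lemma 1.** *On $p$ points, take a bounded number of partitions $\sigma_t$ as above, bounded reals $\theta_t$, and bounded weights $u_e$ supported on a graph of bounded degree. Uniformly in these choices,*
$$\log_k\mathbb E_Q\Big[k^{2\sum_eu_eW_e}\prod_t(L^\lambda_{\sigma_t})^{\theta_t}\Big]=\sum_e\Big(u_e+\frac\lambda{\sqrt N}\sum_{t:\,e\in E(\sigma_t)}\theta_t\Big)^2-\frac{\lambda^2}N\sum_t\theta_t|E(\sigma_t)|+o(p).$$

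*Proof.* For a symmetric matrix $J$ of norm $O(\rho)$,
$$\log\mathbb E_Q\,e^{\frac12\sum J_{ij}\langle g_i,g_j\rangle}=-\tfrac d2\log\det(I-J)=\tfrac d2\operatorname{tr}J+\tfrac d4\operatorname{tr}J^2+O(pd\rho^3),$$
and $d\rho^3=o(\log k)$. Apply this to $J=\sqrt{2\log k/d}\,(u_{ij})+\sum_t\theta_tH_t$, and expand the determinants in (3) in the same way. The linear traces cancel exactly. The quadratic traces give the formula. ∎

We record three estimates for later use.

*Tails.* Under $P_\sigma$ put $\xi_e=W_e-\frac s{\sqrt N}\mathbf 1\{e\in E(\sigma)\}$. For weights as in Lemma 1 that involve $p$ points, Markov's inequality gives
$$P_\sigma\Big(\sum_eu_e\xi_e\ge y\Big)\le k^{\sum_eu_e^2-2y+o(p)}. \tag{4}$$

*Regularity.* Call a family of vectors *regular* if its Gram matrix differs from $dI$ by at most $C_0\sqrt{d\log k}$ in each entry. By Bernstein's inequality we may fix $C_0$ so that each entry violates this with probability at most $k^{-10}$, under each of the Gaussian laws used below. Thus the data are regular w.h.p. On a regular $n$-tuple, (3) gives
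$$\log_kL^\lambda_\sigma=\sum_{e\in E(\sigma)}\Big(\frac{2\lambda}{\sqrt N}W_e-\frac{\lambda^2}N\Big)+o(1). \tag{5}$$

*Typical tuples.* Call an $n$-tuple *$\lambda$-typical* if it is regular and all its $W_e$ equal $\lambda/\sqrt N$ up to a tolerance that tends to zero. Under $P^\lambda$, the mean of $W_e$ tends to $\lambda/\sqrt N$ and its variance tends to zero. We let the tolerance shrink so slowly that typicality holds w.h.p. under $P^\lambda$. On typical tuples, (5) gives $L^\lambda/L=k^{(\lambda-s)^2+o(1)}$. Therefore
$$P(\lambda\text{-typical})=k^{-(\lambda-s)^2+o(1)}. \tag{6}$$

We also need a counting fact. If an $n$-set is divided into $j\ge2$ parts, at least $n-1$ pairs leave each part. Hence
$$\#\{\text{pairs joining different parts}\}\ge j(n-1)/2=jN/n. \tag{7}$$

*Proof of Proposition 1.* On regular data, the edge threshold is $W_e\ge(1+\eta+o(1))\sqrt{n/N}$. There are $O(k^j)$ $n$-sets that meet exactly $j\ge2$ clusters. By (4) and (7), each passes this threshold on all its pairs with probability at most $k^{-j(1+\eta)^2+o(1)}$. So w.h.p. none is listed. Every $(1+2\eta)\sqrt n$-typical cluster is listed. By (6), their number is binomial with mean $k^{1-((1+2\eta)\sqrt n-s)^2+o(1)}$, and this exponent approaches $\beta(s)>0$ as $\eta\to0$. ∎

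### B. Certifying Strong Clusters

In this subsection $s<\sqrt n$. Put $q=(2n-1)/(2\sqrt{n(n-1)})>1$. Call $r$ *admissible* if $r=1$, or if $r(s)<r<1$ and $s\le q\sqrt{nr}$. In the second case,
$$\frac{su}n-\sqrt{\frac{u(u-1)x}n}>\sqrt{1-x}\qquad\text{for all }u\in[2,n],\ x\in[r,1]. \tag{8}$$
Indeed, the derivative of the left side in $u$ is at most $s/n-q\sqrt{r/n}\le0$. At $u=n$ the inequality follows from (1) and $x>r(s)$.

Fix an $n$-set $S\subset[m]$ and a partition $\sigma$ of $S$ into $j\ge2$ parts. We compare two laws of the data.

- Under $\mu_0$, the tuple $g_S$ has law $P_\sigma$. Independently, the other clients form $k-1$ uniformly random clusters with law $P$.
- The law $\mu_1$ is that of Assumption 1, conditioned on $\mathcal C$ inducing $\sigma$ on $S$.

**Lemma 2.** *For admissible $r$, some randomized test accepts with probability $1-o(1)$ under $\mu_0$ and $O(k^{-j(1-r)})$ under $\mu_1$.*

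*Proof.* If $r=1$, always accept. Otherwise append $K=\lceil k^r\rceil$ independent dummy tuples with law $P_\sigma$. Among all the vectors, select $k-1$ disjoint $n$-sets that maximize the sum of $W_e$ over their internal pairs. The maximizer is almost surely unique. Accept if it covers no member of $S$.

Exactly $n(K+1)$ vectors are uncovered, and which ones does not depend on the labels. Under $\mu_1$, given the unlabeled clusters and the dummies, the $j$ clusters meeting $S$ are a uniform sample without replacement. Acceptance requires each of them to contain an uncovered vector. This has probability $O((K/k)^j)$.

Under $\mu_0$ there are $k-1$ clusters and $K+1$ exchangeable tuples with law $P_\sigma$, which we call broken. Suppose that the maximizer omits $c$ clusters and uses $c$ new sets instead. It touches at most $nc$ broken tuples. By exchangeability, it suffices to show that $c<\delta K$ w.h.p. for each fixed $\delta>0$.

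Consider any replacement with $c\ge\delta K$, and put $x=\max(r,\log_kc)=\log_kc+o(1)$. The clusters and the parts of the broken tuples cut each new set into at least two pieces. Define three disjoint sets of pairs:

- $F_0$ consists of the pairs in a new set that join different pieces.
- $F_1$ consists of the pairs in an omitted cluster that lie in no new set.
- $F_2$ consists of the pairs in a new set that lie within a part of a broken tuple.

Write $|F_0|=Ncu/n$. By (7), $u\in[2,n]$ and there are at most $uc$ pieces. Also $|F_1|,|F_2|\le Nc$. Put $\phi=\sqrt{u/n}$ and
$$D_0=\frac{\sum_{F_0}\xi_e}{c\phi\sqrt N},\qquad D_1=-\frac{\sum_{F_1}\xi_e}{c\sqrt N},\qquad D_2=\frac{\sum_{F_2}\xi_e}{c\sqrt N}.$$
The replacement loses $|F_0|$ correlated pairs on balance. If it does not decrease the objective, then
$$\phi D_0+D_1+D_2\ge su/n. \tag{9}$$
For bounded $t\in\mathbb R^3$, (4) gives
$$\mathbb P\big(\langle t,D\rangle\ge\|t\|^2\big)\le k^{-c(\|t\|^2-o(1))}. \tag{10}$$

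Now count the choices for fixed $c$ and $u$. There are $e^{O(c)}$ choices of $F_2$. There are at most $\binom kce^{O(c)}\le k^{c(1-x+o(1))}$ choices of the omitted clusters and the pieces, and these determine $F_1$. The pieces can be grouped into new sets in at most $c^{uc}/c!\le k^{c((u-1)x+o(1))}$ ways.

Let $t_0=\sqrt{(u-1)x}$ and $t_1=\sqrt{1-x}+\eta$, with $\eta>0$ small. Apply (10) to $(0,0,\eta)$, $(0,t_1,0)$ and $(t_0,t_1,0)$, each with a union bound over the choices on which the event depends. Each union bound is at most $k^{-c(\eta^2-o(1))}$, and the sum over $c$ and $u$ tends to zero. Thus w.h.p. every replacement with $c\ge\delta K$ satisfies
$$D_2<\eta,\qquad D_1<t_1,\qquad t_0D_0+t_1D_1<t_0^2+t_1^2.$$
Since $x\ge r>1/2$, we have $\phi t_1\le t_0$ for small $\eta$. Hence
$$\phi D_0+D_1=\frac\phi{t_0}(t_0D_0+t_1D_1)+\Big(1-\frac{\phi t_1}{t_0}\Big)D_1\le\phi t_0+t_1.$$
Together with (9) this gives $su/n\le\sqrt{u(u-1)x/n}+\sqrt{1-x}+2\eta$. By compactness, this contradicts (8) for small $\eta$. ∎

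**Lemma 3.** *Let $r$ be admissible, $\lambda\ge s$ and $\eta>0$. Conditionally on $S$ being a $\lambda$-typical cluster, w.h.p.*
$$\log_k\operatorname{err}(S)\le-1+\max_{2\le j\le n}\frac jn\,(nr-2s\lambda+s^2)+\eta.$$

*Proof.* Let $\sigma$ divide $S$ into $j\ge2$ parts. Let $Z^\sigma$ be the contribution to $Z([m])$ of the partitions inducing $\sigma$. As a function of $y=g_S$, put
$$\Psi_\sigma(y)=\frac{Z^\sigma}{L_\sigma(y)\,Z([m]\setminus S)}.$$
The prior probability of inducing $\sigma$ is $\Theta(k^{j-n})$, and that of $S\in\mathcal C$ is $\Theta(k^{1-n})$. Hence $\Psi_\sigma=\Theta(k^{j-1})\,d\mu_1/d\mu_0$.

Let $\psi$ be the acceptance probability in Lemma 2, given the data. Under $\mu_0$ we have $\psi\ge1/2$ w.h.p., and $\mathbb E_{\mu_0}[\psi\,d\mu_1/d\mu_0]=O(k^{-j(1-r)})$. By Markov's inequality, w.h.p. under $\mu_0$,
$$\Psi_\sigma\le k^{jr-1+\eta/2}. \tag{11}$$

We transfer this bound from $y'\sim P_\sigma$ to a typical cluster $y$. Both laws are rotation invariant. As $n\times d$ matrices, we can therefore couple them as $y=\Gamma^{1/2}U$ and $y'=\Gamma'^{1/2}U$. Here $\Gamma,\Gamma'$ are the Gram matrices, and $U$ is a uniform orthonormal frame independent of them and of the other clients.

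W.h.p. both square roots are $\sqrt d\,I+O(\sqrt{\log k})$, and $\|Ug_i\|=O(\sqrt{\log k})$ for all $i\notin S$. Passing from $y'$ to $y$ then changes each inner product with an outside client by $O(\log k)$. By (3), the logarithm of each term of $\Psi_\sigma$ contains $O(1)$ such products, with coefficients $O(\rho)$. The entries of the Gram matrix change by $O(\sqrt{d\log k})$. Their coefficients are $O(\rho^2)$, since the first-order terms cancel against $L_\sigma$. Both effects are $o(\log k)$, so $\Psi_\sigma(y)=k^{o(1)}\Psi_\sigma(y')$.

Finally, (5) and (7) give $L(S)/L_\sigma(y)\ge k^{(j/n)(2s\lambda-s^2)-o(1)}$. The posterior odds against $S$ equal $\sum_\sigma\Psi_\sigma(y)L_\sigma(y)/L(S)$, a sum of boundedly many terms. The claim follows from (11). ∎

### C. A Pool of Weak Clusters

In this subsection $s\le s_1$, and $r$ is fixed with $\frac{n-1}n<r<r(s)$. Then $s<\sqrt{1-r}+\sqrt{(n-1)r}$, so we can fix $\tau\in(0,s]$ with
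$$(s-\tau)^2<1-r,\qquad\tau^2<(n-1)r. \tag{12}$$

Put $L_*=\min(L,k^{r-1}L^\tau)$. Given the data and $\mathcal C$, *mark* each cluster $B$ independently with probability $L_*(B)/L(B)$. The marks are used only in the analysis.

By (12), $L_*=k^{r-1}L^\tau$ on $\tau$-typical tuples. Hence $\kappa:=\mathbb E_QL_*=(1-o(1))k^{r-1}$. Given the set of marked clusters, these clusters are independent, with a law $\tilde P$ of density
$$\tilde L=L_*/\kappa\le2L^\tau.$$
Put $h=\lfloor k^r/5\rfloor$. W.h.p. the number of marked clusters lies in $[4h,6h]$. In the proofs of Lemmas 4 and 5 we condition on a set of marks of such a size. There are then at most $2^{6h}$ families of marked clusters.

Define $\tilde Z$ and $Z_*$ like $Z$, with $\tilde L$ and $L_*$ in place of $L$. Let $\nu_G$ be the law on partitions of $G$ into $n$-sets with weights proportional to $\tilde L_\pi=\prod_{B\in\pi}\tilde L(B)$. Put $p^G_e=\nu_G(e\in E(\pi))$.

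Let $a_l=l^{(n-1)l}e^{O(l)}$ be the number of partitions of $nl$ points into $n$-sets. If $G$ is the union of $l$ fixed marked clusters, then $\tilde Z(G)/a_l$ is the density of its shuffled vectors with respect to $Q$. Therefore
$$\mathbb P\big(\tilde Z(G)\le t\,a_l\big)\le t\qquad(t>0). \tag{13}$$

**Lemma 4.** *There is a deterministic $\zeta\to0$ such that w.h.p. every family $\mathcal G$ of at most $h$ marked clusters, with union $G$, satisfies*
$$\sum_{e\in E(\mathcal G)}p_e^G+2\sum_e(p^G_e)^2\le\zeta^2h.$$

*Proof.* Fix $\delta>0$ and a family of $l\le h$ marked clusters. Shuffle its vectors, let $\pi_0$ be the true partition, and draw $\pi\sim\nu_G$. We claim that, for some $c=c(\delta)>0$,
$$\mathbb P\big(|E(\pi_0)\cap E(\pi)|\ge\delta h\big)\le k^{-ch}. \tag{14}$$
The event is empty unless $l\ge\delta h/N$, so we may assume $l=k^{r+o(1)}$.

Fix a small $\theta>0$. By (13), $\tilde Z(G)\ge k^{-\theta l}a_l$ except with probability $k^{-\theta l}$. Next, for a refinement $\omega$ of $\pi_0$ and $t=\theta/(2\tau^2)$, Lemma 1 gives
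$$\mathbb E_Q\big[\tilde L_{\pi_0}(L^\tau_\omega)^t\big]\le2^lk^{(t+t^2)\tau^2|E(\omega)|/N+o(l)}.$$
There are $e^{O(l)}$ refinements. By Markov's inequality, except with probability $k^{-l\theta^2/(4\tau^2)+o(l)}$, all of them satisfy $L^\tau_\omega\le k^{\tau^2|E(\omega)|/N+\theta l}$.

The joint density of $\pi_0$, the vectors and $\pi$ is $\tilde L_{\pi_0}\tilde L_\pi/(a_l\tilde Z(G))$. Let $\omega$ be the coarsest common refinement of $\pi_0$ and $\pi$, so that $E(\omega)=E(\pi_0)\cap E(\pi)$. Outside the two exceptional events, the probability in (14) is at most
$$\frac{4^lk^{2\theta l}}{a_l^2}\sum_{\pi_0,\pi:\ |E(\omega)|\ge\delta h}k^{\tau^2|E(\omega)|/N}\;\mathbb E_Q\frac{L^\tau_{\pi_0}L^\tau_\pi}{L^\tau_\omega}. \tag{15}$$
By Lemma 1, each expectation here is $k^{o(l)}$.

A uniform partition arises from independent uniform labels in $[l]$, conditioned on each label occurring $n$ times. This condition has probability $(nl)!/(n!^l\,l^{nl})\ge e^{-nl}$. So the fraction of partitions $\pi$ refined by a given $\omega$ is at most
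$$e^{nl}\,l^{-\sum_{B\in\omega}(|B|-1)}\le e^{nl}\,l^{-2|E(\omega)|/n}.$$
By (12), $2r/n-\tau^2/N>0$. Summing over the refinements of $\pi_0$ bounds (15) by
$$k^{2\theta l-(2r/n-\tau^2/N)\delta h+o(h)}.$$
Taking $\theta$ small proves (14).

Given the shuffled vectors, $\pi_0$ has law $\nu_G$. Hence (14) also holds for two independent samples from $\nu_G$. By Markov's inequality and a union bound over the families, w.h.p. both conditional probabilities of an overlap of at least $\delta h$ are at most $\delta$, for every family. The two mean overlaps are $\sum_{e\in E(\mathcal G)}p_e^G$ and $\sum_e(p_e^G)^2$. Each is then at most $(N+1)\delta h$. Let $\delta\to0$ slowly. ∎

For an $n$-tuple $z$ outside $G$, consider the partitions of $G\cup z$ into $n$-sets that put the members of $z$ in $n$ different blocks. Give these $n$ blocks weight $L$ and all other blocks weight $L_*$. Let $Z^\times(G,z)$ be the total weight of these partitions, and put
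$$R_G(z)=Z^\times(G,z)/Z_*(G).$$
Fix a small $\varepsilon>0$. Call $G$ *absorbing* if an independent cluster $z\sim P$ satisfies
$$P\big(R_G(z)<k^{nr-1-\varepsilon}\big)\le k^{-6}.$$
To *sample from* a family $\mathcal A$ of at least $2h$ clusters, choose $l$ uniformly in $\{0,\dots,h-1\}$ and take the union $G$ of a uniform $l$-subset of $\mathcal A$.

**Lemma 5.** *There is $\delta>0$ such that w.h.p., for every family $\mathcal A$ of at least $2h$ marked clusters, a sample from $\mathcal A$ is absorbing with probability at least $\delta$.*

*Proof.* Call an $n$-tuple $y$ a *witness* for $G$ if $G\cup y$ is regular and
$$\frac{\tilde Z(G\cup y)}{\tilde Z(G)}\ge k^{(n-1)r-\varepsilon/2},\qquad\sum_{e\subset y}p_e^{G\cup y}+\sum_{e\cap y\ne\emptyset}(p_e^{G\cup y})^2\le\zeta. \tag{16}$$
Let $\Omega(G)\subset\mathbb R^{nd}$ be the set of witnesses. It depends only on the vectors of $G$.

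*Step 1: many marked clusters are witnesses.* W.h.p. the marked vectors are regular and the conclusion of Lemma 4 holds. By (13), w.h.p. also $\tilde Z(G)\ge e^{-6h}a_h$ for every union $G$ of $h$ marked clusters. Assume these three events.

Order $\mathcal A$ uniformly at random as $S_1,S_2,\dots$. Put $G_l=S_1\cup\dots\cup S_l$ and $\Delta_l=\log_k(\tilde Z(G_{l+1})/\tilde Z(G_l))$. By telescoping, the average of $\Delta_0,\dots,\Delta_{h-1}$ is at least $(n-1)r-o(1)$.

Each $\Delta_l$ is at most a constant $C_1$. To see this, take a partition of $G_{l+1}$, delete $S_{l+1}$, and regroup the at most $n(n-1)$ clients left in incomplete blocks. This map to partitions of $G_l$ has fibers of size $k^{O(1)}$. By (5), it changes weights by factors $k^{O(1)}$.

Put $\delta=\varepsilon/(10C_1)$. It follows that at least a fraction $4\delta$ of the indices have $\Delta_l\ge(n-1)r-\varepsilon/2$.

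By Lemma 4, at most $\zeta h$ of the clusters in $G_{l+1}$ would violate the second condition in (16) if placed last. Given $G_{l+1}$, the last cluster is uniform among its $l+1$ clusters. For uniform $l$, this condition therefore fails with probability $o(1)$. So $S_{l+1}$ is a witness for $G_l$ with probability at least $3\delta$.

Given $G_l$, the cluster $S_{l+1}$ is uniform among at least $h$ remaining clusters. Hence, with probability at least $\delta$, the sample $G_l$ has at least $\delta h$ witnesses among the other marked clusters.

*Step 2: the witnesses have polynomially large measure.* Fix a union $G$ of marked clusters. The other marked clusters are independent of it. The probability that $\tilde P(\Omega(G))<1/k$ while at least $\delta h$ of them lie in $\Omega(G)$ is at most $2^{6h}k^{-\delta h}$. This remains $o(1)$ after a union bound over $G$.

So w.h.p. every $G$ with $\delta h$ such witnesses has $\tilde P(\Omega(G))\ge1/k$. By Cauchy–Schwarz and Lemma 1,
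$$Q(\Omega(G))\ge\tilde P(\Omega(G))^2/\mathbb E_Q\tilde L^2\ge k^{-O(1)}.$$

*Step 3: such a set $G$ is absorbing.* We use the Gaussian concentration inequality $\mathbb E_Q\exp(\operatorname{dist}(z,\Omega)^2/4)\le1/Q(\Omega)$, valid for every Borel set $\Omega$ [11]. Since $\mathbb E_QL^2=k^{O(1)}$, another use of Cauchy–Schwarz gives a constant $C_2$ with the following property. Except with $P$-probability $k^{-6}$, the tuple $z$ lies within distance $C_2\sqrt{\log k}$ of some $y\in\Omega(G)$. Fix such $z$ and $y$.

Let $\nu^\times$ be $\nu_{G\cup y}$ conditioned on the members of $y$ lying in different blocks. By (16), this condition has probability at least $1/2$. For a block $B$ meeting $y$, let $B'$ be the block obtained by replacing $y_t$ with $z_t$. Since $L(B')\ge L_*(B)L(B')/L(B)$, Jensen's inequality gives
$$R_G(z)\ge\frac\kappa2\cdot\frac{\tilde Z(G\cup y)}{\tilde Z(G)}\cdot\exp\Big(\mathbb E_{\nu^\times}\sum_{B\cap y\ne\emptyset}\log\frac{L(B')}{L(B)}\Big). \tag{17}$$

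Let $q_{ti}$ be the $\nu^\times$-probability that $y_t$ and client $i\in G$ share a block, and put $w_t=\sum_iq_{ti}g_i$. Then $\sum_iq_{ti}=n-1$, and $\sum_iq_{ti}^2\le4\zeta$ by (16). By regularity,
$$\|w_t\|^2\le4\zeta d+(n-1)^2C_0\sqrt{d\log k}=o(d).$$
By (3), the absolute value of the exponent in (17) is at most
$$O(\rho)\sum_t\|z_t-y_t\|\,\|w_t\|+O(\rho^2)\sum_t\big|\|z_t\|^2-\|y_t\|^2\big|=o(\log k).$$
Thus $R_G(z)\ge k^{(r-1)+(n-1)r-\varepsilon/2-o(1)}\ge k^{nr-1-\varepsilon}$. ∎

Call a nonempty set $T\subset[m]$ *eligible* if it is a union of clusters and $T^c$ contains at least $2h$ marked clusters. For such $T$, let $\bar R_T(z)$ be the mean of $R_G(z)$ over a sample $G$ from the marked clusters in $T^c$. Put
$$\Phi_T=\sum_{S\in\mathcal C,\ S\subset T}\frac{\bar R_T(S)}{L(S)},$$
and put $\Phi_T=0$ if $T$ is not eligible.

**Lemma 6.** *For every $T\subset[m]$ and all values of the data, $\mathbb E[\Phi_T\mid g_1,\dots,g_m]\le1$.*

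*Proof.* In the joint posterior of the clustering and the marks, marked blocks have weight $L_*$ and unmarked blocks have weight $L-L_*$. The normalizing constant is $Z([m])$. Let $Z_\circ$ be the partition sum with weights $L-L_*$.

Sum over the cluster $S\subset T$, the union $A$ of the $w\ge2h$ marked blocks in $T^c$, and the sample $G\subset A$. The factors $L(S)$ and $Z_*(G)$ cancel, so $Z([m])\,\mathbb E[\Phi_T\mid g]$ equals
$$\sum_SZ(T\setminus S)\sum_AZ_\circ(T^c\setminus A)\,\frac1h\sum_{l<h}\binom wl^{-1}\sum_{G\subset A,\ |G|=nl}Z_*(A\setminus G)\,Z^\times(G,S).$$
A partition counted by $Z^\times(A,S)$ has $w+1-n$ blocks that avoid $S$, and any $w-l$ of them can form $A\setminus G$. The innermost sum is therefore
$$\binom{w+1-n}{w-l}Z^\times(A,S)\le\binom wlZ^\times(A,S).$$
Summing over $A$ recombines $L_*$ and $L-L_*$ into $L$. So the term of $S$ is at most the total $L$-weight of those partitions of $[m]$ in which $T\setminus S$ is a union of blocks and the members of $S$ lie in different blocks.

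In such a partition, $S$ is exactly the set of members of $T$ that share a block with a member of $T^c$. These families of partitions are thus disjoint for different $S$, and their total weight is at most $Z([m])$. ∎

### D. Proof of Theorem 1

*Achievability.* Given the data, the probability that Algorithm 2 lists a false set is at most the sum of $\operatorname{err}(S)$ over its list. It suffices to show that this sum tends to zero in probability.

For (b), we may assume $\varepsilon<\beta(s)$. Take $r=1$ if $s^2\le n-1$, and otherwise take $r$ slightly above $r(s)$. Then $r$ is admissible, and $\lambda=\sqrt{nr}\ge s$. We may arrange that $\beta'=1-(\lambda-s)^2\ge\beta(s)-\varepsilon/4$.

By (6), the number of $\lambda$-typical clusters is binomial with mean $k^{\beta'+o(1)}$. By Lemma 3 and Markov's inequality, w.h.p. all but a vanishing fraction of them have $\operatorname{err}(S)\le k^{-\beta'+\varepsilon/4}$. With $M=\lceil k^{\beta(s)-\varepsilon}\rceil$, the sum of the listed errors is w.h.p. $O(k^{-\varepsilon/2})$.

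For (c), we may assume $s<\sqrt n$, since the server can lower $s$ by adding independent noise and rescaling. As $r(s)<r(s_1)=s_1^2/n<s^2/n$, any $r$ slightly below $s^2/n$ is admissible. Take $\lambda=s$. A cluster is now typical with probability $1-o(1)$. Since $nr-s^2<0$, Lemma 3 and Markov's inequality give $c>0$ such that w.h.p. $(1-o(1))k$ clusters have $\operatorname{err}(S)\le k^{-1-c}$. For a suitable $M=(1-o(1))k$, the sum of the listed errors is w.h.p. at most $k^{-c}$.

*Converse.* Let $s\le s_1$. Fix a small $\varepsilon>0$, and in Subsection C choose $r$ with $nr\ge nr(s)-\varepsilon$. By conditioning on its random seed, we may assume that the rule is deterministic. Its output $(c_1,c_2)$ is a function of the data, so Lemma 6 gives
$$\mathbb P(\Phi_{c_1}+\Phi_{c_2}\ge k^\varepsilon)\le2k^{-\varepsilon}. \tag{18}$$
W.h.p. there are at least $4h$ marked clusters, and then every correct bi-partitioning has an eligible side. It therefore suffices to prove that w.h.p. $\Phi_T\ge k^\varepsilon$ simultaneously for all eligible $T$ of the relevant sizes.

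We first bound the numerators in $\Phi_T$. Condition on $\mathcal C$ only, and fix a union $T$ of $j$ clusters. Let $\mathcal E_T$ be the event that $T$ is eligible and that a sample from the marked clusters in $T^c$ is absorbing with probability at least $\delta$. Both $\mathcal E_T$ and the function $\bar R_T$ depend only on the vectors and marks in $T^c$. On $\mathcal E_T$, Markov's inequality gives
$$P\Big(\bar R_T(z)<\tfrac\delta2\,k^{nr-1-\varepsilon}\Big)\le2k^{-6}.$$
The clusters in $T$ are independent with law $P$, and independent of $T^c$. So the probability that $\mathcal E_T$ holds and at least half of them fall below this level is at most $2^j(2k^{-6})^{j/2}$. There are at most $k^j$ choices of $T$, and the sum over $j\ge1$ tends to zero. By Lemma 5, w.h.p. $\mathcal E_T$ holds for all eligible $T$. Hence, w.h.p., in every eligible $T$ more than half of the clusters $S$ satisfy
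$$\bar R_T(S)\ge k^{nr(s)-1-3\varepsilon}. \tag{19}$$

Next we bound the denominators. For $\lambda\ge s$, call a cluster *heavy* if $L(S)>k^{2s\lambda-s^2}$. Lemma 1 gives $\mathbb E_PL^t=k^{s^2t(1+t)+o(1)}$. Markov's inequality with $t=(\lambda-s)/s$ yields
$$\mathbb E\,\#\{\text{heavy clusters}\}\le k^{1-(\lambda-s)^2+o(1)}. \tag{20}$$

For (a), we have $r(s)=1$, and we take $\lambda=s+1+\varepsilon$. By (20), w.h.p. no cluster is heavy. Each eligible $T$ contains a cluster satisfying (19), so
$$\Phi_T\ge k^{\,n-(s+1)^2-(3+2s)\varepsilon}.$$
Since $s+1<\sqrt n$, this is at least $k^\varepsilon$ for small $\varepsilon$. With (18), this proves (a).

For (b), take $\lambda=\sqrt{nr(s)}\ge s$, so that $2s\lambda-s^2=nr(s)-1+\beta(s)$. By (20), w.h.p. at most $k^{\beta(s)+\varepsilon}$ clusters are heavy. An eligible $T$ with $j\ge k^{\beta(s)+5\varepsilon}$ clusters then contains at least $j/4$ clusters that satisfy (19) and are not heavy. Hence
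$$\Phi_T\ge\frac j4\,k^{-\beta(s)-3\varepsilon}\ge k^\varepsilon.$$
By (18), the probability of returning a correct bi-partitioning of size at least $k^{\beta(s)+5\varepsilon}$ tends to zero. Since $\varepsilon$ can be taken arbitrarily small, the proof is complete. ∎
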